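# A Short Proof of the Duality Theorem of Transcendental Programming, with a Corrected Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lidor's duality theorem for transcendental geometric programs is false as printed: a superconsistent program may have no feasible dual vector at its minimum. We prove all three of its conclusions when superconsistency is required of the ordinary geometric program tangent at the minimum. The proof uses only the arithmetic–geometric mean inequality and the point of a polytope nearest the origin. The printed hypothesis suffices for ordinary programs, under simple sign conditions on the exponents, and for almost every choice of right-hand sides. A second short argument shows that Lidor's reduced min–max dual, with the inner maximum read as a supremum, has the correct value whenever the primal minimum is attained.

## 1. Introduction

Minimizing the free energy of an ideal chemical system is dual to solving a geometric program. Lidor [10] extended this duality to *transcendental* programs, whose variables may also occur as exponents, and related their duals to nonideal systems. The central result of that extension is Theorem 8.5 of [10], which we take as the report's main theorem. The purpose of this note is to give it a short, self-contained proof.

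The theorem cannot be proved exactly as printed, because Example 6.1 contradicts it. Its proof obtains Kuhn–Tucker multipliers from a strictly feasible point, a step that fails without convexity. We keep every conclusion and correct the hypothesis. Our comments concern the report; we have not seen the journal version [11].

Duality for ordinary geometric programs is due to Duffin, Peterson and Zener [5]. Simplified proofs were given by Duffin [3] through linear programming, by Duffin and Peterson [4] through slack variables, and by Glineur [7] through conic duality. Rockafellar [14] and Tseng [16] proved the absence of a duality gap for wider classes of convex programs. Lidor's argument passes through a proposition and two lemmas, and quotes both the Kuhn–Tucker theorem and ordinary duality. Our proof of the duality theorem has one lemma and quotes no multiplier, separation or duality theorem.

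Several ingredients are classical. Lemma 3.1 is the main lemma of [5] without its normalization. The nearest-point argument is a standard route to the multiplier rule of John [8]; see [2] for an elementary treatment of that rule. Obtaining multipliers from a quadratic penalty follows McShane [13]. Passing to the closure of a family of monomial vectors is familiar from exponential families [1], and Lemma 5.1 is close in spirit to [14, 16].

The economy comes from two observations. First, once the transcendental variables are fixed, Lidor's dual is the ordinary dual of a tangent program. A single inequality then gives the dual value, its maximality and the normalization. Second, a penalty function always attains its minimum on the closure of the set of term vectors, so degenerate programs need no separate reduction.

Section 2 formulates the programs. Sections 3 and 4 contain the whole proof of the duality theorem. Section 5 treats the min–max dual. Section 6 gives the counterexamples and examines the corrected hypothesis. Section 7 recovers the ordinary duality theorem and the uniqueness theorem for chemical equilibrium.

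## 2. Formulation and Basic Concepts

Partition $\{1,\dots,n\}$ into nonempty sets $\langle0\rangle,\dots,\langle K\rangle$, and let $k(j)$ index the set containing $j$. Let $C_j>0$, and let $A=(a_{ij})$, $B=(b_{\ell j})$ and $D=(d_{\ell j})$ be real matrices. For positive vectors $t\in\mathbb R^m$ and $\theta\in\mathbb R^p$ put

$$
c_j(\theta)=C_j\prod_\ell \theta_\ell^{\,b_{\ell j}}e^{d_{\ell j}\theta_\ell},\qquad
u_j(t,\theta)=c_j(\theta)\prod_i t_i^{\,a_{ij}},\qquad
g_k=\sum_{j\in\langle k\rangle}u_j .
$$

**Program PTP.** Minimize $g_0(t,\theta)$ subject to $g_k(t,\theta)\le1$ for $k=1,\dots,K$.

The program is *ordinary* if $p=0$. It is *superconsistent* if some point satisfies every constraint strictly. A vector $\theta$ is *primal feasible* if $(t,\theta)$ is feasible for some $t$.

For $\delta\ge0$ in $\mathbb R^n$ put

$$
\lambda_k=\sum_{j\in\langle k\rangle}\delta_j,\qquad
v(\delta,\theta)=\prod_{\delta_j>0}\left(\frac{c_j(\theta)\,\lambda_{k(j)}}{\delta_j}\right)^{\delta_j}.
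$$

When $\lambda_0=1$, this is the dual function of [10, (8.3.6)]. With $\Theta=\operatorname{diag}(\theta)$, the dual constraints are

$$
\delta\ge0,\qquad \lambda_0=1,\qquad A\delta=0, \tag{2.1}
$$

$$
(B+\Theta D)\,\delta=0. \tag{2.2}
$$

**Program DTP.** Minimize, over primal feasible $\theta$, the supremum of $v(\delta,\theta)$ subject to (2.1) and (2.2).

**Program DTP1.** The same, with (2.2) omitted.

The *tangent program* at $\theta^*$ is the ordinary program in positive variables $(t,s)$ defined by

$$
\tilde u_j(t,s)=u_j(t,\theta^*)\prod_\ell s_\ell^{\,b_{\ell j}+\theta^*_\ell d_{\ell j}},\qquad
\tilde g_k=\sum_{j\in\langle k\rangle}\tilde u_j .
$$

Its coefficients are $c_j(\theta^*)$, and its exponent matrix is

$$
\tilde A=\begin{bmatrix}A\\ B+\Theta^*D\end{bmatrix}.
$$

Its dual function is therefore $v(\cdot,\theta^*)$, and its dual constraints are (2.1) and (2.2) at $\theta^*$. Our hypothesis is

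**(S)** *The tangent program at $\theta^*$ is superconsistent.*

## 3. The Geometric Inequality

Consider an ordinary program with terms $u_j(t)=c_j\prod_i t_i^{a_{ij}}$. Let $U$ be the closure in $\mathbb R^n$ of $\{u(t):t>0\}$. For $u\in U$ write $g_k(u)=\sum_{j\in\langle k\rangle}u_j$.

**Lemma 3.1.** *If $\delta\ge0$, $A\delta=0$ and $u\in U$, then*

$$
v(\delta)\le\prod_{\lambda_k>0}g_k(u)^{\lambda_k}.
$$

*Equality holds if and only if $\delta_j\,g_k(u)=\lambda_k u_j$ for all $k$ and all $j\in\langle k\rangle$.*

*Proof.* Since $A\delta=0$, we have $\prod_{\delta_j>0}u_j^{\delta_j}=\prod_{\delta_j>0}c_j^{\delta_j}$ when $u=u(t)$, and by continuity throughout $U$. Thus $u_j>0$ wherever $\delta_j>0$, and $u_j$ may replace $c_j$ in the definition of $v$. For each $k$ with $\lambda_k>0$, the arithmetic–geometric mean inequality gives

$$
\prod_{j\in\langle k\rangle,\ \delta_j>0}\left(\frac{\lambda_ku_j}{\delta_j}\right)^{\delta_j/\lambda_k}
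\le\sum_{j\in\langle k\rangle,\ \delta_j>0}u_j\le g_k(u).
$$

Both steps are equalities exactly when $u$ is proportional to $\delta$ on $\langle k\rangle$. Raise to the power $\lambda_k$ and multiply. $\square$

Fixing $\theta$ in PTP, we obtain weak duality:

$$
v(\delta,\theta)\le g_0(t,\theta)\quad\text{whenever $(t,\theta)$ is feasible and $\delta$ satisfies (2.1).} \tag{3.1}
$$

## 4. Duality at a Minimum

Write $u_j^*$ and $g_k^*$ for values at $(t^*,\theta^*)$.

**Theorem 4.1.** *Let $(t^*,\theta^*)$ be a local or global minimum of PTP, and suppose (S) holds. Then there is a vector $\delta^*$ such that*

1. *$\delta^*$ satisfies (2.1) and (2.2) at $\theta^*$;*
2. *$v(\delta^*,\theta^*)=g_0^*$, and $\delta^*$ maximizes $v(\cdot,\theta^*)$ subject to (2.1), with or without (2.2);*
3. *$\delta_j^*=u_j^*/g_0^*$ for $j\in\langle0\rangle$, and $\delta_j^*=\lambda_k^*u_j^*$ for $j\in\langle k\rangle$, $k\ge1$.*

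*Proof.* In the coordinates $(\log t,\log\theta)$, the gradient of $\log u_j$ at the minimum is the column $\tilde A_j$. The gradient of $\log g_k$ is therefore

$$
G_k=\sum_{j\in\langle k\rangle}\frac{u_j^*}{g_k^*}\,\tilde A_j .
$$

Let $I=\{0\}\cup\{k\ge1:g_k^*=1\}$. Among the convex combinations $\sum_{k\in I}\lambda_kG_k$, choose one, $w$, of least length. Moving from $w$ toward $G_k$ cannot shorten it, so $G_k\cdot w\ge|w|^2$ for $k\in I$. If $w\ne0$, a short step along $-w$ decreases every $g_k$ with $k\in I$ and leaves the other constraints slack. This contradicts minimality, so $w=0$.

Put $\lambda_k=0$ for $k\notin I$, and define

$$
\delta_j=\lambda_k u_j^*/g_k^*,\qquad j\in\langle k\rangle .
$$

The block sums of $\delta$ are the $\lambda_k$, and $\tilde A\delta=w=0$. The equality case of Lemma 3.1 gives

$$
v(\delta,\theta^*)=(g_0^*)^{\lambda_0}. \tag{4.1}
$$

If $\lambda_0=0$, the same lemma, applied to the tangent program at a strictly feasible point, gives

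$$
1=v(\delta,\theta^*)\le\prod_{k\ge1}\tilde g_k^{\,\lambda_k}<1 .
$$

Hence $\lambda_0>0$. The vector $\delta^*=\delta/\lambda_0$ satisfies assertions 1 and 3. It also satisfies (4.1), now with exponent $1$, and (3.1) completes assertion 2. $\square$

The printed hypothesis suffices in the following cases, which place no restriction on the objective.

**Corollary 4.2.** *Let $(t^*,\theta^*)$ be a minimum of PTP, and let $(t^\circ,\theta^\circ)$ be strictly feasible. Suppose that for each $\ell$ at least one of the following holds:*

*(a) $d_{\ell j}\ge0$ for all $j\notin\langle0\rangle$;*

*(b) $b_{\ell j}\le0$ for all $j\notin\langle0\rangle$;*

*(c) $\theta^\circ_\ell=\theta^*_\ell$.*

*Then (S) holds, and so do the conclusions of Theorem 4.1.*

*Proof.* Put $\rho_\ell=\theta^\circ_\ell/\theta^*_\ell$ and $\sigma_\ell=e^{\rho_\ell-1}\ge\rho_\ell$. Then

$$
u_j(t^\circ,\theta^\circ)=u_j(t^\circ,\theta^*)\prod_\ell\rho_\ell^{\,b_{\ell j}}\sigma_\ell^{\,\theta^*_\ell d_{\ell j}} .
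$$

Take $s_\ell=\rho_\ell$ in case (a), $s_\ell=\sigma_\ell$ in case (b), and $s_\ell=1$ in case (c). Every constraint term then satisfies $\tilde u_j(t^\circ,s)\le u_j(t^\circ,\theta^\circ)$. $\square$

Case (b) includes Lidor's worked example [10, Example 8.6].

## 5. The Min–Max Dual

The proof in [10] also asserts that the outer minimization over $\theta$ recovers the primal minimum. This fails for DTP (Example 6.2). We prove it for DTP1, without superconsistency of either kind.

Fix a primal feasible $\theta$ and use the notation of Section 3 for the resulting ordinary program. Let $M(\theta)$ be its infimum. We first show that passing to the closure $U$ does not lower this infimum.

**Lemma 5.1.** *If $u\in U$ and $g_k(u)\le1$ for all $k\ge1$, then $g_0(u)\ge M(\theta)$.*

*Proof.* Choose $t^\nu$ with $u(t^\nu)\to u$, and let $J=\{j:u_j>0\}$. Consider the linear map $Lz=(A_j\cdot z)_{j\in J}$. The vectors $L\log t^\nu$ converge to a vector $y$, which lies in the range of $L$ because that range is closed. Let $R$ be a linear right inverse of $L$ on its range, and add $R(y-L\log t^\nu)$ to $\log t^\nu$. These corrections tend to zero. We may thus assume that $u_j(t^\nu)=u_j$ for $j\in J$, while still $u_j(t^\nu)\to0$ for $j\notin J$.

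Take a feasible $t^\circ$ and $0<\varepsilon<1$, and put $t=(t^\nu)^{1-\varepsilon}(t^\circ)^\varepsilon$ componentwise. For large $\nu$ and every $j$,

$$
u_j(t)=u_j(t^\nu)^{1-\varepsilon}u_j(t^\circ)^{\varepsilon}\le(1-\varepsilon)u_j+\varepsilon u_j(t^\circ).
$$

For $j\in J$ this is the arithmetic–geometric mean inequality. For $j\notin J$ the left side tends to zero and the right side is a positive constant. Summing over each block shows that $t$ is feasible and that

$$
M(\theta)\le(1-\varepsilon)g_0(u)+\varepsilon g_0(u(t^\circ)).
$$

Let $\varepsilon\to0$. $\square$

**Theorem 5.2.** *If $\theta$ is primal feasible and $M(\theta)>0$, then*

$$
\sup\{v(\delta,\theta):\delta\text{ satisfies (2.1)}\}=M(\theta).
$$

*Consequently, if PTP attains its global minimum at $(t^*,\theta^*)$, then DTP1 has value $g_0^*$ and its outer minimum is attained at $\theta^*$.*

*Proof.* By (3.1), the supremum is at most $M(\theta)$. For $r=1,2,\dots$ put

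$$
P_r(u)=g_0(u)+r\sum_{k\ge1}\max\{g_k(u)-1,0\}^2 .
$$

This function is continuously differentiable and has compact sublevel sets in $U$. It therefore has a minimizer $u^r\in U$, and $P_r(u^r)\le M(\theta)$. This bound shows that the $u^r$ are bounded and that every cluster point satisfies the constraints. By Lemma 5.1, $g_0(u^r)\to M(\theta)$.

Take $r$ large enough that $g_0(u^r)>0$, write $u=u^r$, and set

$$
\delta_j=\frac{u_j}{g_0(u)}\,\frac{\partial P_r}{\partial u_j}(u).
$$

Then $\delta\ge0$ and $\lambda_0=1$. For each $i$, the curve $\tau\mapsto(u_je^{\tau a_{ij}})_j$ stays in $U$, since it comes from rescaling $t_i$. The derivative of $P_r$ along this curve vanishes at $\tau=0$, which gives $A\delta=0$.

On each block, $\delta$ is a multiple of $u$. Also, for $k\ge1$ we have $\lambda_k>0$ only if $g_k(u)>1$. Lemma 3.1 now gives

$$
v(\delta,\theta)=\prod_{\lambda_k>0}g_k(u^r)^{\lambda_k}\ge g_0(u^r).
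$$

Letting $r\to\infty$ proves the first assertion. The second follows because $M(\theta)\ge M(\theta^*)=g_0^*>0$ for every primal feasible $\theta$. $\square$

At a global minimum satisfying (S), the pair $(\delta^*,\theta^*)$ of Theorem 4.1 therefore solves DTP1.

## 6. Counterexamples and Regularity

**Example 6.1** (superconsistency of PTP is not enough). Minimize $\theta_1$ subject to

$$
\theta_1^2e^{\theta_2-\theta_1}\le1,\qquad \theta_1^{-1}\theta_2^{-1}\le1 .
$$

The point $(4,1)$ is strictly feasible, since $16<e^3$. The constraints say that

$$
1/\theta_1\le\theta_2\le\theta_1-2\log\theta_1 .
$$

The difference between the two bounds vanishes at $\theta_1=1$ and has derivative $(1-1/\theta_1)^2$. Feasibility therefore forces $\theta_1\ge1$, and the unique minimum is $\theta^*=(1,1)$. At this point the dual constraints read

$$
\delta_1=1,\qquad \delta_1+\delta_2-\delta_3=0,\qquad \delta_2-\delta_3=0,
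$$

and they have no solution. Thus conclusion (i) of [10, Theorem 8.5] fails, as does [10, Proposition 8.1].

The feasible set has a cusp, as in the classical example of Kuhn and Tucker [9]. The objective $\theta_1(t+t^{-1})$ gives the same failure with an ordinary variable present.

**Example 6.2** (DTP and DTP1 are not equivalent). Minimize $e^\theta+\theta^{-1}$ without constraints. The minimum is attained and exceeds $3$, and (S) holds vacuously. Conditions (2.1) and (2.2) force $\delta=(1,\theta)/(1+\theta)$, so

$$
\log v=\log(1+\theta)+\frac{\theta(1-2\log\theta)}{1+\theta}\longrightarrow0\qquad(\theta\to0).
$$

The infimum in DTP is therefore at most $1$. Condition (2.2) leaves the inner maximum unchanged at $\theta^*$, but can lower it elsewhere.

Condition (S) is a form of the Mangasarian–Fromovitz condition [12]. The next proposition specializes results of Gauvin [6] and of Spingarn and Rockafellar [15].

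**Proposition 6.3.**

*(a) At a local minimum, (S) holds if the gradients of the active constraints are linearly independent.*

*(b) At a local minimum, (S) holds if and only if the vectors $\delta^*$ satisfying the conclusions of Theorem 4.1 form a nonempty bounded set.*

*(c) For almost every positive vector $(q_1,\dots,q_K)$, the program with constraints $g_k/q_k\le1$ satisfies (S) at every local minimum.*

*Proof.* At $(t,s)=(t^*,\mathbf 1)$, the tangent constraints have values $g_k^*$ and logarithmic gradients $G_k$. Suppose (S) fails. Then some constraint is active, and no step decreases all the active tangent constraints. The nearest-point argument of Theorem 4.1, with the objective omitted, shows that $0$ is a convex combination of the active $G_k$, $k\ge1$. This proves (a).

That combination yields, as before, a nonzero $\delta$ with $\lambda_0=0$. Adding any positive multiple of it to a vector $\delta^*$ preserves assertions 1 and 3, and hence assertion 2 by Lemma 3.1. So if (S) fails, the set in (b) is empty or unbounded. If (S) holds, the set is nonempty by Theorem 4.1. At a strictly feasible point of the tangent program, Lemma 3.1 gives

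$$
g_0^*\le\tilde g_0\prod_{k\ge1}\tilde g_k^{\,\lambda_k^*},
$$

which bounds every $\lambda_k^*$. This proves (b).

For (c) we use Sard's theorem: the critical values of a $C^\infty$ map from an open subset of one Euclidean space to another have measure zero. Apply it to $(g_k)_{k\in H}$ for each nonempty $H\subseteq\{1,\dots,K\}$. For $q$ outside a null set, the active gradients are independent at every feasible point, and (a) applies. $\square$

## 7. Ordinary Programs and Chemical Equilibrium

For $p=0$, condition (S) is superconsistency itself. Theorem 4.1 then gives the duality theorem of [5], quoted without proof as [10, Theorem 4.2]. Two parts of that statement remain to be checked.

For the saddle-point property, put $\eta_k^*=g_0^*\lambda_k^*$. Since $x-1\ge\log x$, Lemma 3.1 gives, for all $t>0$,

$$
g_0(t)+\sum_{k\ge1}\eta_k^*\bigl(g_k(t)-1\bigr)-g_0^*
\ \ge\ g_0^*\log\frac{g_0(t)\prod_{k\ge1}g_k(t)^{\lambda_k^*}}{v(\delta^*)}\ \ge\ 0 .
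$$

The other half of the saddle-point property holds because $t^*$ is feasible and $\eta_k^*=0$ on slack constraints.

For the relations between optimal vectors, note that any dual maximizer $\delta$ and primal minimizer $t$ satisfy $v(\delta)=g_0(t)$. Lemma 3.1 then forces

$$
\lambda_k=0\ \text{ if }k\ge1\text{ and }g_k(t)<1,\qquad
\delta_j=\lambda_ku_j(t)/g_k(t)\ \text{ for }j\in\langle k\rangle . \tag{7.1}
$$

Finally, consider an ideal chemical system with phases $\langle1\rangle,\dots,\langle K\rangle$ and phase totals $\bar x_k$. Its equilibrium compositions minimize

$$
F(x)=\sum_{x_j>0}x_j\Bigl(\gamma_j+\log\frac{x_j}{\bar x_{k(j)}}\Bigr)
\quad\text{subject to}\quad Ax=\beta,\ x\ge0 .
$$

The *dual chemical problem* is the ordinary program with objective $\prod_i t_i^{-\beta_i}$ and constraint terms $e^{-\gamma_j}\prod_i t_i^{a_{ij}}$. Its feasible dual vectors are $\delta=(1,x)$ with $x$ a feasible composition, and $v(\delta)=e^{-F(x)}$.

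**Corollary 7.1.** *If the dual chemical problem has a minimizer $t^*$ at which the active constraint gradients are linearly independent, then the system has exactly one equilibrium composition.*

*Proof.* Proposition 6.3(a) and Theorem 4.1 give existence. By (7.1), every equilibrium has $x_j=\bar x_ku_j(t^*)$ for $j\in\langle k\rangle$, with $\bar x_k=0$ on slack constraints. Mass balance becomes $\sum_{k\text{ active}}\bar x_kG_k=\beta$. Independence determines the $\bar x_k$, and hence $x$. $\square$

This is the uniqueness theorem [10, Theorem 5.10], without its canonicity, rank and interiority assumptions.
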